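\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sy}{\mathsf{S}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\rec}{\mathrm{rec}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Exact worst-case bearing tolerance and sharp scaling limits of rigid formation control with binary distance measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

We determine how accurate the bearings must be in formation control with binary distance measurements. For every infinitesimally rigid target in $\R^d$, $d\ge2$, and all positive edge gains, we give the exact threshold for worst-case bearing errors. Below it the target shape is locally finite-time stable. Above it there are errors, switching with the distance bit, that make the shape unstable. If the radius of the formation is $\Lambda$ times its longest edge, the threshold is at most $1/\Lambda$ in general, and $O(\log\log\Lambda/\log\Lambda)$ when the two ends of each edge agree on its direction. Triangulated grids attain both orders. The second rate rests on a sharp quantitative form of Korn's inequality in $L^1$, which we prove. For $n$ agents in the plane and a graph of bandwidth $b$, we also show that constant biases of at most $\pi b/n$ radians defeat, from almost every initial condition, every controller that acts along the measured bearings with symmetric gains. Lastly, we give two modified controllers whose bearing requirements do not grow with the formation, one for grids with agreeing ends and one for planar targets with stored angles.

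\section{Introduction}

In rigid formation control, each agent moves towards the neighbors that are too far away and away from those that are too close \cite{krick,oh}. This requires a distance and a bearing for each neighbor. The distance can be very coarse. Liu, Garcia de Marina and Cao \cite{liu} stabilized a triangle using only the sign of each distance error. Sun, Garcia de Marina, Anderson and Cao \cite{sun} proved that this one bit per edge gives local finite-time convergence for all minimally and infinitesimally rigid undirected formations. Binary information also suffices when the target is given by relative positions in a common frame \cite{jafarian}.

The bearings in \cite{sun} are exact. The authors argue that this costs little, because direction errors below $90$ degrees should be harmless and a 10-bit sensor should therefore be ample. They refer to Bishop et al.\ \cite{bishop}, whose controllers let an agent move anywhere in a half-plane. That freedom concerns the \emph{resultant} velocity of an agent. A bearing sensor perturbs each term of the resultant separately, and in a large formation these terms can nearly cancel. Sufficiently small errors can be handled by general robustness results for sliding modes \cite{levant}, but these do not say how small. Work on inconsistent measurements \cite{mou,meng,geometric} describes the distortion and drift that such measurements cause. To our knowledge, neither the bearing error at which the binary controller loses stability nor its dependence on the size of the formation has been determined.

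The aim of this paper is to determine both. We first give the exact worst-case tolerance for every infinitesimally rigid target, minimally rigid or not (Theorems \ref{th:exact} and \ref{th:angle}). Our main result, Theorem \ref{th:scale}, then shows that no choice of graph or gains keeps the tolerance away from zero as the ratio $\Lambda$ of the radius to the longest edge grows. The best possible orders are
\[
\frac1\Lambda\quad\text{for independent errors},\qquad
\frac{\log\log\Lambda}{\log\Lambda}\quad\text{for reciprocal errors}.
\]
Here errors are \emph{reciprocal} if the two ends of each edge obtain opposite vectors, as when they share a compass and an odd quantizer. In the plane, the first limit is not due to the binary measurement. On a grid, constant biases of order $1/\Lambda$ defeat every controller that acts along the measured bearings with symmetric gains (Theorem \ref{th:twist}). The second limit is due to it, since on grids it disappears when distances are quantized logarithmically (Theorem \ref{th:log}).

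The second rate comes from a question in analysis. A distance controller senses the strain of a deformation, whereas reciprocal bearing errors also act on its local rotation. Korn's inequality bounds rotation by strain in $L^2$. The binary controller needs this bound in $L^1$, where Ornstein \cite{ornstein} showed that it fails. For fields that vary on scales between $1$ and $L$, standard singular integral estimates limit the failure to a factor $\log L$. For related non-inequalities, Kazaniecki and Wojciechowski \cite{kw} used Riesz products to obtain lower bounds $(\log L)^\phi$ with $\phi<1$. We prove that the exact order for Korn's inequality is $\log L/\log\log L$. Our example is a smoothed product form of the laminate of Conti, Faraco and Maggi \cite{cfm}. The matching inequality combines a quantitative version of the rigidity of strains with a fixed direction \cite{rindler} with a comparison of $L^1$ norms at successive scales, in the spirit of \cite{asw}.

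All our convergence results are local. The tolerance is a worst-case quantity, and the errors that attain it depend on the distance bit. For one particular quantizer, the threshold therefore gives a sufficient condition only.

Section \ref{sec:pre} collects the background. Section \ref{sec:exact} finds the exact tolerance, and Section \ref{sec:scale} proves the scaling limits. Section \ref{sec:other} treats other controllers, Section \ref{sec:ex} gives examples, and Section \ref{sec:end} concludes.

\section{Background and preliminaries}\label{sec:pre}

\subsection{Notations}

Throughout, $d\ge2$. We write $|\cdot|$ for the Euclidean and Frobenius norms, $A:B$ for the Frobenius inner product, $\|\cdot\|_1$ for the $L^1$ norm, and $B(y,R)$ for a ball. The \emph{strain} of a vector field $u$ is $\Sy u=(\nabla u+\nabla u^\top)/2$. The \emph{rotation} of a planar field is $\omega(u)=(\partial_1u_2-\partial_2u_1)/2$. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line. In local expansions around a target, the constants in $O(\cdot)$ may depend on the target and the controller.

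\subsection{Graph rigidity}

Let $\mathcal G=(\{1,\dots,n\},\mathcal E)$ be an undirected graph with neighbor sets $\mathcal N_i$ and gains $w_{ij}=w_{ji}>0$. Sums over $\mathcal E$ count each edge once. The target $p^*\in\R^{dn}$ affinely spans $\R^d$ and has edges of positive length. For a configuration $p$, put
\[
z_{ij}=p_j-p_i,\qquad \hat z_{ij}=z_{ij}/|z_{ij}|,\qquad e_{ij}=|z_{ij}|-|z^*_{ij}|.
\]
Let $T$ be the space of infinitesimal rigid motions $v_i=a+\Omega p_i^*$, where $\Omega^\top=-\Omega$, and define
\[
J(v)=\sum_{\mathcal E}w_{ij}\,|\hat z^*_{ij}\cdot(v_j-v_i)|.
\]
The target is \emph{infinitesimally rigid} if $J$ vanishes only on $T$. In that case $\gamma=\min\{J(v):v\in T^\perp,\ |v|=1\}$ is positive.

The \emph{target shape} $\mathcal M$ is the manifold of translated and rotated copies of $p^*$. Let $\delta(p)$ be the distance from $p$ to $\mathcal M$. When $\delta(p)$ is small, $p$ has a unique nearest point in $\mathcal M$, and the displacement $v(p)$ from that point is smooth and equals $\nabla(\delta^2/2)$. All our definitions are invariant under rigid motions. To prove an estimate at one configuration $p$, we may thus take $p^*$ to be its nearest point. Then $v=v(p)\in T^\perp$, $|v|=\delta$, and
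\begin{equation}\label{eq:taylor}
e_{ij}=\hat z_{ij}\cdot(v_j-v_i)+O(\delta^2)=\hat z^*_{ij}\cdot(v_j-v_i)+O(\delta^2).
\end{equation}

\subsection{Bearing sensors}

Agent $i$ obtains a vector $\beta_{ij}(t,p)$ in place of $\hat z_{ij}$. We express it in a global frame for the analysis only.

\begin{definition}
Borel functions $\beta_{ij}$ have \emph{independent errors} of size $\varepsilon$ if $|\beta_{ij}-\hat z_{ij}|\le\varepsilon$ for all $i$ and $j\in\mathcal N_i$. The errors are \emph{reciprocal} if in addition $\beta_{ji}=-\beta_{ij}$.
\end{definition}

No probability is involved in this definition. It covers quantization, bias and bounded noise. Unit vectors within an angle $\theta$ of the true bearings have errors of size $2\sin(\theta/2)$.

\subsection{Nonsmooth analysis}

Solutions of $\dot p=X(t,p)$ are understood in the sense of Filippov \cite{filippov}. They exist locally if $X$ is measurable and locally bounded. An inequality $v(p)\cdot X(t,p)\le h(p)$ with continuous $v$ and $h$ is preserved by Filippov's convexification. Hence it gives $v(p)\cdot\dot p\le h(p)$ almost everywhere along every solution.

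\subsection{Korn inequalities}

We use two classical results, scaled to the cube $Q=[0,L]^d$. For each Lipschitz field $u$ on $Q$ there are infinitesimal rigid motions $r$ and $r'$ such that
\begin{align}
L^{-1}\|u-r\|_{L^1(Q)}+\|u-r\|_{L^1(\partial Q)}&\le C\|\Sy u\|_{L^1(Q)},\label{eq:BD}\\
L^{-1}\|u-r'\|_{L^2(Q)}+\|\nabla(u-r')\|_{L^2(Q)}&\le C\|\Sy u\|_{L^2(Q)}.\label{eq:K2}
\end{align}
The first combines the Poincar\'e and trace inequalities for fields of bounded deformation \cite{temam,babadjian}. The second is Korn's inequality \cite{nitsche}.

\section{Formation control with binary distances and inexact bearings}\label{sec:exact}

\subsection{The controller and its thresholds}

We study the binary controller of \cite{sun}, with gains and measured bearings:
\begin{equation}\label{eq:law}
\dot p_i=\sum_{j\in\mathcal N_i}w_{ij}\sign(e_{ij})\,\beta_{ij}(t,p).
\end{equation}
To the two classes of errors we attach the seminorms
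\begin{equation}\label{eq:N}
N_\ind(v)=\sum_{\mathcal E}w_{ij}(|v_i|+|v_j|),\qquad
N_\rec(v)=\sum_{\mathcal E}w_{ij}|v_i-v_j|,
\end{equation}
and the numbers
\begin{equation}\label{eq:eps}
\varepsilon_\ind=\min_{0\ne v\in T^\perp}\frac{J(v)}{N_\ind(v)},\qquad
\varepsilon_\rec=\min_{0\ne v\in T^\perp}\frac{J(v)}{N_\rec(v)}.
\end{equation}
For an infinitesimally rigid target, $0<\varepsilon_\ind\le\varepsilon_\rec\le1$.

\subsection{Convergence analysis}

\begin{theorem}\label{th:exact}
Suppose the target is infinitesimally rigid. Fix one of the two classes of errors, and let $\varepsilon_*$ be the corresponding number in \eqref{eq:eps}.
\begin{itemize}
\item[(a)] If $\varepsilon<\varepsilon_*$, there is $\delta_0>0$ with the following property. For all errors of size $\varepsilon$, every solution of \eqref{eq:law} with $\delta(p(0))<\delta_0$ has nonincreasing $\delta$, and lies in $\mathcal M$ for all
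\[
t\ge\frac{2\,\delta(p(0))}{\gamma(1-\varepsilon/\varepsilon_*)}.
\]
\item[(b)] If $\varepsilon>\varepsilon_*$, there are time-invariant errors of size $\varepsilon$, with $\beta_{ij}$ a function of $z_{ij}$ alone, for which $\mathcal M$ is unstable. More precisely, there are $t_0,\delta_1>0$ such that every solution starting sufficiently close to $p^*$ has $\delta(p(t_0))\ge\delta_1$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $N$ be the seminorm of the class, and let $X$ be the right-hand side of \eqref{eq:law}.

(a) Put $v=v(p)$. With exact bearings, an edge contributes $-w_{ij}\sign(e_{ij})\hat z_{ij}\cdot(v_j-v_i)$ to $v\cdot X$. The errors add at most $\varepsilon N(v)$ in total. By \eqref{eq:taylor},
\[
v\cdot X\le-J(v)+\varepsilon N(v)+O(\delta^2)\le-\gamma(1-\varepsilon/\varepsilon_*)\delta+O(\delta^2).
\]
Thus $\dot\delta\le-\gamma(1-\varepsilon/\varepsilon_*)/2$ almost everywhere while $0<\delta<\delta_0$, if $\delta_0$ is small.

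(b) Take a minimizer $v$ in \eqref{eq:eps} with $|v|=1$, and take $\varepsilon'\in(\varepsilon_*,\varepsilon)$. Let $\eta_{ij}$ be the unit vector along $v_i$ in the independent case, and along $v_i-v_j$ in the reciprocal case. If that vector vanishes, let $\eta_{ij}=0$. Define
\begin{equation}\label{eq:bad}
\beta_{ij}=\hat z^*_{ij}+\varepsilon'\sign(e_{ij})\,\eta_{ij}
\end{equation}
when $|\hat z_{ij}-\hat z^*_{ij}|<\varepsilon-\varepsilon'$, and $\beta_{ij}=\hat z_{ij}$ otherwise. These errors belong to the class. Near $p^*$, outside the null set on which some $e_{ij}$ vanishes,
\[
X_i=\sum_{j\in\mathcal N_i}w_{ij}\big(\sign(e_{ij})\hat z^*_{ij}+\varepsilon'\eta_{ij}\big).
\]
Whatever the signs are, it follows that $v\cdot\dot p\ge\alpha:=\varepsilon'N(v)-J(v)>0$ near $p^*$.

Let $t_0$ be small and $|p(0)-p^*|\le\alpha t_0/4$. Speeds are bounded, so $p(t_0)$ and its nearest point $q\in\mathcal M$ are within $O(t_0)$ of $p^*$. Since $v$ is normal to $\mathcal M$ at $p^*$, we have $v\cdot(q-p^*)=O(t_0^2)$. Therefore
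\[
\delta(p(t_0))\ge v\cdot(p(t_0)-q)\ge\tfrac34\alpha t_0-O(t_0^2)\ge\tfrac12\alpha t_0.\qedhere
\]
\end{proof}

\begin{remark}[\textbf{Interpretation}]
An edge can exert any force in $[-w_{ij},w_{ij}]$ without changing its length, like a rigid-plastic bar. The worst bearing errors act as a load, and \eqref{eq:eps} is the collapse condition of limit analysis \cite{temam}. In a sampled implementation with bits $\pm1$, the errors \eqref{eq:bad} are just one bounded noise sequence. Part (a) concerns the shape, and the formation may keep moving as a rigid body.
\end{remark}

\subsection{Angular errors and uniform quantizers}

The vectors \eqref{eq:bad} need not have unit length. To treat purely angular errors, define $N_\ind^\perp$ and $N_\rec^\perp$ by replacing each vector in the term $ij$ of \eqref{eq:N} with its component orthogonal to $\hat z^*_{ij}$. Define $\varepsilon^\perp_\ind$ and $\varepsilon^\perp_\rec$ from them as in \eqref{eq:eps}, reading a ratio with zero denominator as $+\infty$. From $N_\rec^\perp\le N_\rec\le N_\rec^\perp+J$ we get
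\begin{equation}\label{eq:compare}
\varepsilon_\rec\le\varepsilon_\rec^\perp\le\varepsilon_\rec/(1-\varepsilon_\rec).
\end{equation}

\begin{theorem}\label{th:angle}
Suppose the target is infinitesimally rigid and each $\beta_{ij}$ is a unit vector within an angle $\theta<\pi/2$ of $\hat z_{ij}$.
\begin{itemize}
\item[(a)] If the errors are reciprocal and $\tan\theta<\varepsilon_\rec^\perp$, then $\mathcal M$ is locally finite-time stable.
\item[(b)] In either class, if $\tan\theta$ exceeds the corresponding $\varepsilon^\perp$, then some such errors cause the instability of Theorem \ref{th:exact}(b). If $d=2$ and $\theta=\pi/2^k$, they are produced by $k$-bit uniform angle quantizers whose offsets depend on the sensor and on its distance bit.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The component of $\beta_{ij}$ along $\hat z_{ij}$ lies in $[\cos\theta,1]$, and its orthogonal component has norm at most $\sin\theta$. Hence $v\cdot X\le-J(v)\cos\theta+N_\rec^\perp(v)\sin\theta+O(\delta^2)$, and we conclude as before.

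(b) Choose a unit $v\in T^\perp$ and $\theta'<\theta$ with $J(v)<N^\perp(v)\tan\theta'$. Let $\eta_{ij}$ be the unit vector along the component of $v_i$, respectively $v_i-v_j$, orthogonal to $\hat z^*_{ij}$. If this component vanishes, take any unit vector orthogonal to $\hat z_{ij}^*$, keeping $\eta_{ji}=-\eta_{ij}$ in the reciprocal case. Near the target use
\[
\beta_{ij}=\hat z^*_{ij}\cos\theta'\pm\eta_{ij}\sin\theta',
\]
with the plus sign when $e_{ij}\ge0$. The previous proof applies with $\alpha=N^\perp(v)\sin\theta'-J(v)\cos\theta'$. In the plane, offset the two quantizers so that these two vectors are output levels. As $\theta'<\pi/2^k$, the bearing $\hat z^*_{ij}$ is interior to both of their cells.
\end{proof}

\section{Large formations: sharp scaling limits}\label{sec:scale}

\subsection{Main result}

Place the centroid of the target at the origin, and let $\ell$ be the length of its longest edge. Define
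\[
\bar\rho=\frac1n\sum_i|p^*_i|,\qquad
\rho=\min\Big\{\bar\rho,\ \min_P\Big(\frac1n\sum_i|Pp_i^*|^2\Big)^{1/2}\Big\},\qquad
\Lambda=\frac\rho\ell,
\]
where $P$ ranges over the orthogonal projections of rank two. We call $\rho$ the \emph{radius}. In the plane it equals $\bar\rho$, the mean distance from the centroid.

The \emph{triangulated grid} of side $L$ has agents at $\{0,\dots,L\}^d$, unit gains, and an edge between $x$ and $x+s$ for each nonzero $s\in\{0,1\}^d$. These are the edges of the standard triangulation of $[0,L]^d$, which has $d!$ simplices in each unit cube. The grid is infinitesimally rigid, and $cL\le\Lambda\le CL$.

\begin{theorem}\label{th:scale}
There are $c,C>0$, depending only on $d$, such that the following hold.
\begin{itemize}
\item[(a)] For every infinitesimally rigid target with $\Lambda\ge16$, on any graph and with any positive gains,
\[
\varepsilon_\ind\le\frac1\Lambda,\qquad \varepsilon_\rec\le C\,\frac{\log\log\Lambda}{\log\Lambda}.
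\]
\item[(b)] For the triangulated grid of side $L\ge16$,
\[
\frac cL\le\varepsilon_\ind\le\frac CL,\qquad
c\,\frac{\log\log L}{\log L}\le\varepsilon_\rec\le C\,\frac{\log\log L}{\log L}.
\]
\end{itemize}
\end{theorem}

The proof needs a field with much more rotation than strain, and an inequality showing that no field does essentially better. We establish these first.

\subsection{A field with large rotation and small strain}

\begin{lemma}\label{lem:field}
For every integer $K\ge2$ there is a smooth $\mathbb Z^2$-periodic field $u:\R^2\to\R^2$ with
\[
|u|\le2,\qquad |\nabla^2u|\le C(4K)^K,\qquad \E|\Sy u|\le C,\qquad \E|\omega(u)|\ge K/16-C,
\]
where $\E$ denotes the average over $[0,1]^2$.
\end{lemma}

\begin{proof}
Divide $[0,1)$ into $2K$ equal cells numbered $0,\dots,2K-1$. Choose a smooth $g:\R\to[0,2]$ that equals $2$ on cells $1,\dots,K-1$ and satisfies
\[
g(t+\tfrac12)=2-g(t),\qquad |g'|\le CK,\qquad |g''|\le CK^2.
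\]
Then $g$ is $1$-periodic and vanishes on cells $K+1,\dots,2K-1$. The function $G(t)=\int_0^t(g-1)$ is $1$-periodic, and $|G|\le1$.

Let $\lambda_j=(2K)^{j-1}$. For odd $j$ put $t_j=\lambda_jx_1$ and $a_j=(0,1)^\top$. For even $j$ put $t_j=\lambda_jx_2$ and $a_j=(1,0)^\top$. Define
\[
F_0=1,\qquad F_j=F_{j-1}\,g(t_j),\qquad u=\sum_{j=1}^K\lambda_j^{-1}F_{j-1}G(t_j)\,a_j.
\]
The $j$th term of $u$ is bounded by $K^{1-j}$. Also $|\nabla^mF_{j-1}|\le C2^j\lambda_j^m$ for $m=0,1,2$, so the second derivatives of that term are bounded by $C(4K)^j$. This gives the first two claims.

For $x$ uniform in $[0,1]^2$, the cell containing $t_j$ modulo $1$ is the $j$th digit of $x_1$ or $x_2$ in base $2K$. These digits are independent and uniform. Now $g$ is bounded by $2$ and supported on $K+1$ cells, while $g'$ is bounded by $CK$ and supported on two cells. Hence
\[
\E F_j\le(1+1/K)^j\le C,\qquad \E|\nabla F_{j-1}|\le C\sum_{i<j}\lambda_i\le C\lambda_j/K.
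\]
Let $D_1$ and $D_2$ be the sums of $F_j-F_{j-1}$ over odd and even $j\le K$, respectively. Differentiation gives
\[
\nabla u=\begin{pmatrix}0&D_2\\ D_1&0\end{pmatrix}+Y,\qquad
\E|Y|\le\sum_{j=1}^K\lambda_j^{-1}\E|\nabla F_{j-1}|\le C.
\]
Since $D_1+D_2=F_K-1$, the third claim follows.

For $1\le j\le K$, consider the event that the first $j-1$ digits lie in $\{1,\dots,K-1\}$ and the $j$th lies in $\{K+1,\dots,2K-1\}$. These events are disjoint, and the $j$th has probability $2^{-j}(1-1/K)^j\ge2^{-j}/4$. On it,
\[
D_2-D_1=\sum_{i<j}(-1)^i2^{i-1}+(-1)^{j-1}2^{j-1}.
\]
The sum over $i<j$ is zero or has the sign of the last term, so $|D_2-D_1|\ge2^{j-1}$. Thus $\E|D_2-D_1|\ge K/8$, which proves the fourth claim.
\end{proof}

\subsection{A sharp Korn inequality in $L^1$}

\begin{theorem}\label{th:korn}
For every $L\ge16$ and every smooth compactly supported $U:\R^d\to\R^d$,
\begin{equation}\label{eq:korn}
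\|\nabla U\|_1\le C\Big(\frac{\log L}{\log\log L}\,\|\Sy U\|_1+\|\nabla\Sy U\|_1+\frac1L\|U\|_1\Big).
\end{equation}
\end{theorem}

The idea is as follows. Smoothing can only lower the $L^1$ norm of the strain, so over most ranges of scales it lowers it very little. On such a range the strain is locally close to a multiple of one matrix. The next lemma shows that the whole range then contributes only a bounded amount of rotation.

For a unit symmetric matrix $E$, let $\Pi_EA=A-(A:E)E$. For a scalar function $\omega$, let $\osc(\omega;D)=\inf_{a\in\R}\int_D|\omega-a|$.

\begin{lemma}\label{lem:local}
For every smooth planar field $U$, every unit symmetric $2\times2$ matrix $E$, and every ball,
\[
\osc\big(\omega(U);B(y,R)\big)\le C\int_{B(y,8R)}\big(|\Sy U|+R\,|\nabla\Pi_E\Sy U|\big).
\]
The constant does not depend on $E$.
\end{lemma}

\begin{proof}
By translation and scaling, take $y=0$ and $R=1$. Rotate the coordinates so that $E$ is a multiple of $\operatorname{diag}(1,\lambda)$ with $|\lambda|\le1$. Write $\omega=\omega(U)$ and $A=\Sy U=f\operatorname{diag}(1,\lambda)+\Pi_EA$, so that $|f|\le|A|$. The identities
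\begin{equation}\label{eq:curl}
\partial_1\omega=\partial_1A_{12}-\partial_2A_{11},\qquad \partial_2\omega=\partial_1A_{22}-\partial_2A_{12}
\end{equation}
give
\begin{equation}\label{eq:sys}
\partial_1\omega+\partial_2f=g_1,\qquad \partial_2\omega-\lambda\,\partial_1f=g_2,\qquad |g|\le C|\nabla\Pi_EA|.
\end{equation}
Let $Q_s=[-s,s]^2$. It suffices to bound $\osc(\omega;Q_1)$ by $CI$, where $I=\int_{Q_5}(|f|+|g|)$.

\emph{Step 1.} We claim that for $\lambda=\pm1$, the two equations in \eqref{eq:sys} imply
\begin{equation}\label{eq:unit}
\osc(\omega;Q_1)\le C\int_{Q_3}(|f|+|g|).
\end{equation}
If $\lambda=-1$, then $(\partial_1\pm\partial_2)(\omega\pm f)=g_1\pm g_2$. The change of $\omega$ along a diagonal segment is thus bounded by the values of $|f|$ at its ends plus $C\int|g|$ along it. Any two points of the tilted square $|x_1|+|x_2|\le2$, which contains $Q_1$, are joined within it by two diagonal segments. Integrating over both points proves \eqref{eq:unit}.

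If $\lambda=1$, then $(\partial_1+\mathrm i\partial_2)(\omega-\mathrm if)=g_1+\mathrm ig_2$. Convolve the restriction of $g_1+\mathrm ig_2$ to $B(0,3)$ with the locally integrable fundamental solution $1/(2\pi(x_1+\mathrm ix_2))$. The result $h$ satisfies $\int_{B(0,3)}|h|\le C\int_{Q_3}|g|$, and $\omega-\mathrm if-h$ is holomorphic in $B(0,3)$. By the interior gradient estimate for harmonic functions, its derivative on $Q_1$ is bounded by $C$ times the $L^1$ norm of its imaginary part. This proves \eqref{eq:unit}.

\emph{Step 2.} Fix a smooth probability density $\chi$ supported in $(-1,1)$, and put $\bar\omega(x_1)=\int\omega(x_1,x_2)\chi(x_2)\,dx_2$. We claim that for all $|\lambda|\le1$,
\begin{equation}\label{eq:vert}
\int_{Q_1}|\omega-\bar\omega|\le CI.
\end{equation}
For $\lambda=0$ this follows from $\partial_2\omega=g_2$. Otherwise write $\lambda=\pm s^2$ with $0<s\le1$. Substitute $x_1=a+sy_1$ and replace $(f,g_1)$ by $(sf,sg_1)$. This turns \eqref{eq:sys} into the system with $\lambda=\pm1$. Step 1 then gives
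\[
\osc\big(\omega;[a-s,a+s]\times[-1,1]\big)\le C\int_{[a-3s,a+3s]\times[-3,3]}(|f|+|g|).
\]
On the smaller rectangle, $\int|\omega-\bar\omega|$ is at most $C$ times the left-hand side. Cover $[-1,1]$ by consecutive intervals of length $2s$, starting at $-1$. The tripled intervals lie in $[-5,5]$ and have bounded overlap, so summation proves \eqref{eq:vert}.

\emph{Step 3.} The first equation in \eqref{eq:sys} gives $\bar\omega'=\int(f\chi'+g_1\chi)\,dx_2$. Hence $\int_{-1}^1|\bar\omega'|\le CI$. Together with \eqref{eq:vert}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:korn}]
It suffices to treat $d=2$. For larger $d$, apply the planar inequality to each pair of components $(U_a,U_b)$ on the planes parallel to the $(x_a,x_b)$-plane, and integrate over these planes. In the plane, we only have to bound $\|\omega(U)\|_1$.

Fix a smooth probability density $\varphi$ supported in the unit disc and bounded below on $B(0,1/2)$. Write $\varphi_r=r^{-2}\varphi(\cdot/r)$. Put
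\[
H=\max\{22,(\log L)^{1/7}\},\qquad r_j=H^j,\qquad m=\lceil\log L/\log H\rceil.
\]
Define $U^0=U$ and $U^{j+1}=\varphi_{r_j}*U^j$. Let $A_j=\Sy U^j$, $\omega_j=\omega(U^j)$ and $M_j=\|A_j\|_1$. The sequence $M_j$ is nonincreasing. We will show that
\begin{equation}\label{eq:block}
\|\omega_{j+1}-\omega_{j+2}\|_1\le CM_0+CH^3\sqrt{M_0(M_j-M_{j+3})}.
\end{equation}

Fix $j$ and set $R=r_{j+1}$. We have $A_{j+3}=\psi*A_j$, where $\psi=\varphi_{r_j}*\varphi_{r_{j+1}}*\varphi_{r_{j+2}}$. Because $H\ge22$, we have $\psi\ge c(HR)^{-2}$ on $B(0,9R)$. Let $E(y)=A_{j+3}(y)/|A_{j+3}(y)|$, with a fixed unit matrix where $A_{j+3}$ vanishes. Then
\[
\iint\psi(y-x)\big(|A_j(x)|-A_j(x):E(y)\big)\,dx\,dy=M_j-M_{j+3}.
\]
Since $|\Pi_EA|^2\le2|A|(|A|-A:E)$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:flat}
R^{-2}\iint_{|x-y|<9R}|\Pi_{E(y)}A_j(x)|\,dx\,dy\le CH^2\sqrt{M_0(M_j-M_{j+3})}.
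\end{equation}

Two points at distance at most $R$ both lie in $B(y,R)$ for a set of centers $y$ of area at least $cR^2$. As $\omega_{j+2}=\varphi_R*\omega_{j+1}$, it follows that
\begin{align*}
\|\omega_{j+1}-\omega_{j+2}\|_1
&\le CR^{-2}\iint_{|x-x'|\le R}|\omega_{j+1}(x)-\omega_{j+1}(x')|\,dx\,dx'\\
&\le CR^{-2}\int\osc\big(\omega_{j+1};B(y,R)\big)\,dy.
\end{align*}
For each $y$, apply Lemma \ref{lem:local} to $U^{j+1}$ with the constant matrix $E(y)$. The first term of the lemma contributes at most $CM_0$. For the second, $\Pi_EA_{j+1}=\varphi_{r_j}*\Pi_EA_j$ and $\|\nabla\varphi_{r_j}\|_1\le CH/R$ give
\[
R\int_{B(y,8R)}|\nabla\Pi_{E(y)}A_{j+1}|\le CH\int_{B(y,9R)}|\Pi_{E(y)}A_j|.
\]
Now \eqref{eq:flat} proves \eqref{eq:block}.

Sum \eqref{eq:block} over $0\le j<m$. Since $\sum_j(M_j-M_{j+3})\le3M_0$, we obtain
\[
\|\omega_1-\omega_{m+1}\|_1\le CM_0\big(m+H^3\sqrt m\big)\le CM_0(m+H^6)\le C\frac{\log L}{\log\log L}\,M_0.
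\]
Finally, \eqref{eq:curl} gives $\|\omega_0-\omega_1\|_1\le\|\nabla\omega_0\|_1\le C\|\nabla\Sy U\|_1$, and $r_m\ge L$ gives $\|\omega_{m+1}\|_1\le C\|U\|_1/L$.
\end{proof}

\subsection{Proof of the scaling limits}

\begin{proof}[Proof of Theorem \ref{th:scale}]
(a) \emph{Independent errors.} Choose a unit vector $a$ such that $\sum_i(|p_i^*|-\bar\rho)p_i^*$ is a multiple of $a$. The fields
\[
v_i=p_i^*,\qquad v_i'=(|p_i^*|-\bar\rho)\,a
\]
both lie in $T^\perp$. Each changes by at most $\ell$ across an edge, and $|v_i|+|v_i'|\ge\bar\rho$. With $W=\sum_{\mathcal E}w_{ij}$ we get
\[
2\bar\rho\,W\varepsilon_\ind\le\varepsilon_\ind\big(N_\ind(v)+N_\ind(v')\big)\le J(v)+J(v')\le2\ell W.
\]

\emph{Reciprocal errors.} Since $\varepsilon_\rec\le1$, we may assume that $\Lambda$ is large. Let $K$ be the largest integer with $(4K)^K\le\Lambda$. Then $K\ge c\log\Lambda/\log\log\Lambda$. Take $u$ from Lemma \ref{lem:field}, and use the principal axes of $\sum_ip_i^*p_i^{*\top}$ as coordinates.

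Let $P$ be the projection onto a coordinate plane, which we identify with $\R^2$. For $\xi$ uniform in $[0,1]^2$, define
\[
\tilde v_i=\rho\,u(\xi+Pp_i^*/\rho).
\]
Let $v$ be the projection of $\tilde v$ onto $T^\perp$. The coordinate translations and rotations form an orthogonal basis of $T$. Each rotation field of unit angular velocity has norm at least $\rho\sqrt n$, while $|\tilde v|\le2\rho\sqrt n$. So the angular velocity of the rigid motion $\tilde v-v$ is at most $C$. By Taylor's formula and the choice of $K$,
\[
\big|v_j-v_i-\nabla u(\xi+Pp_i^*/\rho)\,Pz^*_{ij}\big|\le C|z^*_{ij}|
\]
on every edge. For $y\in\R^2$ we have $|y\cdot\nabla u\,y|\le|\Sy u||y|^2$ and $|\nabla u\,y|\ge(|\omega(u)|-|\Sy u|)|y|$. Lemma \ref{lem:field} therefore gives
\[
\E\,|\hat z^*_{ij}\cdot(v_j-v_i)|\le C|z^*_{ij}|,\qquad
\E\,|v_j-v_i|\ge\frac K{16}|Pz^*_{ij}|-C|z^*_{ij}|.
\]
Average the inequality $\varepsilon_\rec N_\rec(v)\le J(v)$ over $\xi$ and sum over the coordinate planes. Since $\sum_P|Pz|\ge|z|$, the factor $\sum_{\mathcal E}w_{ij}|z_{ij}^*|$ cancels and leaves $\varepsilon_\rec(K/16-C)\le C$.

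(b) The upper bounds follow from (a), after enlarging $C$ to cover bounded $L$. For the lower bounds, take $v\in T^\perp$ and let $u$ be its piecewise affine interpolant on $Q=[0,L]^d$. A quadratic form is determined by its values on the edge vectors of a simplex, and only finitely many shapes of simplex occur. Hence $\|\Sy u\|_{L^1(Q)}\le CJ(v)$. Take $r$ from \eqref{eq:BD}, with values $r_i$ at the agents. Equivalence of norms on each simplex gives
\[
\sum_i|v_i-r_i|\le C\|u-r\|_{L^1(Q)}\le CLJ(v).
\]
The vector $(r_i)$ is the orthogonal projection of $(r_i-v_i)$ onto $T$. The normalized coordinate translations and rotations about the center of $Q$ form an orthonormal basis of $T$, with entries at most $C/\sqrt n$. Therefore
\[
\max_i|r_i|\le CLJ(v)/n,\qquad |\nabla r|\le CJ(v)/n.
\]
Degrees are bounded, so $N_\ind(v)\le C\sum_i|v_i|\le CLJ(v)$. This is the first lower bound. We also have $N_\rec(r)\le CJ(v)$.

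Extend $u-r$ by zero outside $Q$. By the boundary term in \eqref{eq:BD}, the distributional strain of the extension has total mass at most $CJ(v)$. Let $U$ be the convolution of the extension with a fixed mollifier whose radius is half the inradius of the simplices. Then
\[
\|\Sy U\|_1+\|\nabla\Sy U\|_1+L^{-1}\|U\|_1\le CJ(v).
\]
On a ball of fixed size in each simplex, $\nabla U=\nabla(u-r)$. Theorem \ref{th:korn} now gives
\[
N_\rec(v-r)\le C\|\nabla U\|_1\le C\frac{\log L}{\log\log L}\,J(v).
\]
Adding $N_\rec(r)$ completes the proof.
\end{proof}

\begin{remark}[\textbf{Sharpness of the Korn inequality}]
The factor $\log L/\log\log L$ in \eqref{eq:korn} cannot be replaced by one of smaller order. Otherwise the proof of (b) would contradict (a).
\end{remark}

\section{Other formation controllers}\label{sec:other}

\subsection{Constant biases and arbitrary symmetric gains}

With exact bearings, the centroid of an undirected formation does not move \cite[Lemma 1]{sun}. In the plane, small constant biases can turn this conserved quantity into one that constrains the shape.

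\begin{theorem}\label{th:twist}
Let $d=2$, and number the agents so that $|i-j|\le b$ on every edge. Let $\beta_{ij}$ be $\hat z_{ij}$ rotated by the constant angle $\pi(i-j)/n$, whose magnitude is at most $\pi b/n$. For every target there is a closed null set of initial conditions outside which the following holds. Every motion of the form
\[
\dot p_i=\sum_{j\in\mathcal N_i}a_{ij}(t)\,\beta_{ij},\qquad a_{ij}(t)=a_{ji}(t)\in\R,
\]
satisfies $\inf_t\delta(p(t))>0$, however the coefficients $a_{ij}$ are generated.
\end{theorem}

\begin{proof}
Identify $\R^2$ with $\mathbb C$. Let $\zeta=\exp(\pi\sqrt{-1}/n)$, so that $\beta_{ij}=\zeta^{i-j}\hat z_{ij}$, and define $Z(p)=\sum_i\zeta^{-2i}p_i$. Then
\[
\frac{d}{dt}Z(p)=\sum_{\mathcal E}a_{ij}\,\zeta^{-i-j}(\hat z_{ij}+\hat z_{ji})=0.
\]
Since $Z$ is linear, it is also conserved by Filippov solutions. Because $\sum_i\zeta^{-2i}=0$, translations do not change $Z$, and rotations do not change $|Z|$. Thus $|Z|=|Z(p^*)|$ on $\mathcal M$, and
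\[
\delta(p(t))\ge n^{-1/2}\,\big|\,|Z(p(0))|-|Z(p^*)|\,\big|.
\]
The right-hand side vanishes only on a closed null set.
\end{proof}

The least possible $b$ is the bandwidth of the graph. The theorem covers exact distances, every distance quantizer, and time-varying, adaptive or centrally chosen symmetric gains. Numbering the planar grid row by row gives $b\le L+2$, so biases of at most $\pi/L$ suffice. By Theorem \ref{th:scale}(b), the binary controller on this grid tolerates independent errors as well as any of these controllers, up to a constant factor.

\subsection{Logarithmic quantizer}

Consider the controller
\begin{equation}\label{eq:log}
\dot p_i=\sum_{j\in\mathcal N_i}q(e_{ij})\,\beta_{ij},\qquad 0<q_-\le q(s)/s\le q_+\quad(s\ne0),
\end{equation}
where $q$ is Borel and $q(0)=0$. This includes exact distances and the logarithmic quantizer of \cite{sun}.

\begin{theorem}\label{th:log}
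There is $c>0$, depending only on $d$, such that on every triangulated grid, $\mathcal M$ is locally exponentially stable under \eqref{eq:log} for all reciprocal errors of size $c\,q_-/q_+$.
\end{theorem}

\begin{proof}
For $v\in T^\perp$ put $J_2(v)^2=\sum_{\mathcal E}|\hat z_{ij}^*\cdot(v_j-v_i)|^2$ and $N_2(v)^2=\sum_{\mathcal E}|v_j-v_i|^2$. Applying \eqref{eq:K2} to the interpolant gives $r'\in T$ with $N_2(v-r')+L^{-1}|v-r'|\le CJ_2(v)$. By orthogonality, $N_2(r')\le CL^{-1}|r'|\le CL^{-1}|v-r'|$. Hence $N_2(v)\le CJ_2(v)$. For $v=v(p)$ and the vector field $X$ of \eqref{eq:log}, equation \eqref{eq:taylor} gives
\[
v\cdot X\le-q_-J_2(v)^2+\varepsilon q_+J_2(v)N_2(v)+O(\delta^3)\le-\tfrac12q_-J_2(v)^2+O(\delta^3)
\]
when $\varepsilon\le cq_-/q_+$. Since $J_2$ is a norm on $T^\perp$, a small $\delta$ decays exponentially.
\end{proof}

\subsection{Two bearing bits per agent}

The half-plane freedom of \cite{bishop} does apply when all the bearings of an agent are rotated together. An agent can arrange this if it stores the signed angles between its target bearings.

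\begin{theorem}\label{th:two}
Let $d=2$, let the target be infinitesimally rigid, and let the agents have arbitrary right-handed frames. At time zero, each agent reads the bearing of one neighbor with a 2-bit uniform angle quantizer. It obtains its other $\beta_{ij}$ by adding the stored angles, and keeps all of them constant. If $\delta(p(0))$ is small enough, every solution of \eqref{eq:law} reaches $\mathcal M$ in time $O(\delta(p(0)))$ and then stops.
\end{theorem}

\begin{proof}
Take $p^*$ nearest to $p(0)$. Then $\beta_{ij}=\Theta_i\hat z_{ij}^*$, where $\Theta_i$ is a rotation by at most $\pi/3$. Every solution satisfies, almost everywhere,
\[
\dot p_i=-\Theta_ig_i,\qquad g_i=-\sum_{j\in\mathcal N_i}w_{ij}\sigma_{ij}\hat z^*_{ij},
\]
with $\sigma_{ij}=\sigma_{ji}\in[-1,1]$ and $\sigma_{ij}e_{ij}=|e_{ij}|$. Note that $g\in T^\perp$, $|\dot p|=|g|$ and $g\cdot\dot p\le-|g|^2/2$.

Let $V=\sum_{\mathcal E}w_{ij}|e_{ij}|$. Almost everywhere $\dot V=\sum_{\mathcal E}w_{ij}\sigma_{ij}\dot e_{ij}$, so
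\[
\dot V\le-\tfrac12|g|^2+O(|p-p^*|)\,|g|.
\]
In a small ball around $p^*$, we have $g\cdot v(p)\ge V-O(|p-p^*|)\delta\ge\gamma\delta/2$. Off $\mathcal M$ this gives $|g|\ge\gamma/2$, and hence $\dot V\le-\gamma^2/16$. Speeds are bounded, so $V$ reaches zero before $p$ leaves the ball, and it stays zero there. From then on $\dot p$ is tangent to $\mathcal M$ at $p$. Since $g\in T^\perp$, we get $|g|^2/2\le|g\cdot\dot p|\le O(|p-p^*|)|g|^2$, and thus $g=0$.
\end{proof}

\section{Illustrative examples}\label{sec:ex}

\begin{example}[Equilateral triangle]
Take unit gains and put the agents at the cube roots of unity. The space $T^\perp$ consists of the fields $v_i=ap_i^*+s\overline{p_i^*}$ with $a\in\R$ and $s\in\mathbb C$. On the three edges, the numbers $s_k=s\overline{z^*_{ij}}/z^*_{ij}$ are $120$ degrees apart, and
\[
\frac{J(v)}{N_\rec^\perp(v)}=\frac{\sum_k|a+\operatorname{Re}s_k|}{\sum_k|\operatorname{Im}s_k|}.
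\]
The minimum of the numerator over $a$ is $\max_k\operatorname{Re}s_k-\min_k\operatorname{Re}s_k=\sqrt3\max_k|\operatorname{Im}s_k|$. The denominator is $2\max_k|\operatorname{Im}s_k|$. By Theorem \ref{th:angle}, the threshold for reciprocal angular errors is exactly $\arctan(\sqrt3/2)$, about $40.9$ degrees.
\end{example}

\begin{example}[Strip of triangles]
Join each agent $i$ to $i+1$ and $i+2$, and let the target be a strip of equilateral triangles. It is minimally and infinitesimally rigid, and $b=2$. By Theorem \ref{th:twist}, constant biases of at most one degree prevent the convergence of $360$ agents from almost every start. For $2048$ agents, the biases needed are no larger than the maximal error $\pi/1024$ of a 10-bit sensor.
\end{example}

\begin{example}[Bearing bits on the planar grid]
Each agent has bounded degree and two orthogonal edges, so $\varepsilon_\ind^\perp\le C\varepsilon_\ind$. Suppose that \eqref{eq:law} must be stable for $k$-bit uniform angle quantizers with arbitrary offsets, as in Theorem \ref{th:angle}(b). Theorems \ref{th:exact}--\ref{th:scale} and \eqref{eq:compare} determine the least such $k$ up to an additive constant. It is $\log_2L$ for independent errors, and $\log_2(\log L/\log\log L)$ for reciprocal errors.
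\end{example}

\section{Concluding remarks}\label{sec:end}

We have found the exact worst-case bearing tolerance of formation control with binary distances, and the best order it can have in a large formation. One distance bit per edge suffices at every size, but the bearings used by this controller must become more accurate as the formation grows relative to its edges. Agreement between the ends of each edge reduces the requirement from order $1/\Lambda$ to order $\log\log\Lambda/\log\Lambda$. On grids, adding logarithmic distance quantization removes the dependence on size, and in the plane so do stored angles. We have not settled the behavior exactly at the threshold, or whether reciprocal errors that ignore the distance bit also force the tolerance of the grid to vanish.

\end{document}
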